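# Global Stability of Natural Gradient Learning for Finite-Length Blind Deconvolution of Nonminimum Phase Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cichocki and Amari obtained local stability conditions for natural gradient learning on the Lie group of causal FIR filters. We prove a global stability theorem that allows channels of arbitrary phase. The causal group is enlarged to a general linear group, whose natural gradient trains a bank of $n(N+1)$ filters of order $N$. We consider noise-free square mixtures of $n$ independent i.i.d. sources of negative kurtosis, the fixed activation function $y^3+\alpha y$ with $\alpha\ge0$, and the averaged learning equation. Every trajectory converges. If the channel has an FIR inverse of order $d\ge1$ and $N\ge d+C(nd)^5$, then from almost every initial point the limiting bank recovers every source exactly. The constant $C$ depends only on the kurtoses and on $\alpha$. For a stable ARMA channel without zeros on the unit circle, almost every trajectory recovers every source with interference exponentially small in $N$.

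**Keywords:** blind deconvolution, natural gradient, Lie group, nonminimum phase system, FIR filter, global stability

## 1. Introduction

The natural, or relative, gradient algorithm for blind source separation is due to Amari et al. [2] and Cardoso and Laheld [3]. Its local stability was analyzed in [3, 4]; see [5] for a recent account. Amari et al. [6] extended it to doubly infinite filters. Zhang, Cichocki and Amari [1] made the causal FIR filters into a Lie group and derived a learning rule on it. Their Theorem 2 states that the local stability conditions are those of the instantaneous problem. Noncausal and cascade filters were studied in [7, 8], again through local stability analysis, and truncation effects were studied in [9].

Some global results are known for instantaneous mixtures. Cheung and Xu [10] proved global convergence for two channels with a cubic nonlinearity. Zhai et al. [11] conjectured that the entrywise $\ell_4$ norm has no spurious local maximum on the orthogonal group. This was proved by Boumal [12] and independently by Jin [13].

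For convolutive mixtures, the classical global results concern the extraction of one output at a time. They require infinite filters [14, 15], or enough sensors to make the stacked mixture determined [16, 17]. For finite filters without extra sensors, Ding et al. [18] found undesirable stable equilibria even for autoregressive channels. Li, Liu and Ding [19] showed that finite length is a general source of such equilibria.

In this paper we strengthen the stability theorem of [1] in three respects:

1. Convergence to a solution holds from almost every initial point, rather than from a neighborhood of the solution.
2. The channel may have arbitrary phase.
3. The channel need not have an FIR inverse. For ARMA channels without zeros on the unit circle, the error decays exponentially with the filter order.

The filters remain finite and the activation function is the cubic used in [1]. We assume negative kurtosis, no noise and a sufficiently large order. As in [1], we analyze the averaged equation.

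The learning rule has to change, because the causal rule of [1] can be unstable at every separating filter (Example 3). We use the natural gradient on a larger group, which amounts to separating a window of delayed sensor signals as an instantaneous mixture. This device has been used before, for instance by Koldovský and Tichavský [20]. Our contribution is the convergence theorem.

The window generally depends on more source samples than it has coordinates, so [10, 12, 13] do not apply. We show that the samples at the ends of the window spoil only a bounded number of outputs, at every local minimum of the cost.

## 2. Problem Formulation

The real sensor signals are $\mathbf x(k)=\mathbf H(z)\mathbf s(k)$, where $\mathbf H(z)=\sum_{p\in\mathbb Z}\mathbf H_pz^{-p}$ is of size $n\times n$. We make three assumptions.

**(A1)** The variables $s_j(k)$ are independent and identically distributed in $k$, and the sources are mutually independent. They have mean zero and variance one, and $c_j=3-E[s_j^4]>0$. Necessarily $c_j\le2$.

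**(A2)** The coefficients $\mathbf H_p$ are absolutely summable, and $\det\mathbf H(z)\ne0$ on $|z|=1$. We write $\mathbf A(z)=\mathbf H(z)^{-1}=\sum_p\mathbf A_pz^{-p}$.

**(A3)** The activation function is $\varphi(y)=y^3+\alpha y$, with $\alpha\ge0$.

We recall the result to be improved. Let $\mathcal M(N)$ consist of the filters $\mathbf W(z)=\sum_{p=0}^N\mathbf W_pz^{-p}$ with $\det\mathbf W_0\neq0$. It is a group under the product $*$, which is multiplication truncated at order $N$. The averaged rule of [1] is

$$\frac{d\mathbf W}{dt}=-\mathbf K*\mathbf W,\qquad \mathbf K_q=E[\varphi(\mathbf y(k))\mathbf y^T(k-q)]-\delta_{0q}\mathbf I. \tag{1}$$

Put $\kappa_i=E[\varphi'(y_i)]$ and $\sigma_i^2=E[y_i^2]$. The local stability conditions of [1], at an exactly separating filter for a causal channel, are

$$E[\varphi'(y_i)y_i^2]+1>0,\qquad\kappa_i>0,\qquad\kappa_i\kappa_j\sigma_i^2\sigma_j^2>1\quad(i\ne j). \tag{2}$$

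Such a filter exists only if the causal channel is minimum phase up to delays.

Under (A3) the first two conditions in (2) always hold. An output $y=\sigma s_j$ with $E[\varphi(y)y]=1$ satisfies

$$\kappa\sigma^2=1+c_j\sigma^4. \tag{3}$$

Thus the kurtosis assumption in (A1) is precisely (2) when two outputs may be different delays of the same source.

Our demixing model is

$$\mathbf y(k)=\mathcal W\bar{\mathbf x}(k),\qquad\bar{\mathbf x}(k)=[\mathbf x^T(k-N),\dots,\mathbf x^T(k)]^T, \tag{4}$$

where $\mathcal W\in GL(M)$ and $M=n(N+1)$. Each of the $M$ outputs is produced by an FIR filter of order $N$.

A *sample* is a pair $l=(j,p)$ with $1\le j\le n$ and $p\in\mathbb Z$. Set $\xi_l=s_j(k-p)$ and $c_l=c_j$. Then

$$y_i(k)=\sum_lg_{il}\xi_l .$$

By (A2), the rows $g_i\in\ell^2$ are linearly independent. Their span $\mathcal R$ does not depend on $\mathcal W$. With $e_l$ the unit vectors of $\ell^2$, define

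$$\pi_{il}=\frac{g_{il}^2}{\|g_i\|^2},\qquad\varepsilon_l=\operatorname{dist}(e_l,\mathcal R). \tag{5}$$

The number $1-\pi_{il}$ is the *interference* in output $i$, regarded as an estimate of $\xi_l$. The number $\varepsilon_l$ is the root mean square error of the best nonblind equalizer of order $N$ for $\xi_l$.

## 3. Geometrical Structures

### 3.1. Lie Group

Let $\mathbf S$ be the lower shift matrix of size $N+1$. The map $\mathbf W(z)\mapsto\sum_p\mathbf S^p\otimes\mathbf W_p$ identifies $\mathcal M(N)$ with the invertible lower triangular block Toeplitz matrices. The upper triangular ones represent anticausal filters. The following theorem explains the choice of (4).

**Theorem 1.** *A subgroup of $GL(M)$ that contains the causal and the anticausal FIR groups contains every matrix of positive determinant.*

*Proof.* It suffices to show that the matrices $\mathbf S^p\otimes\mathbf P$ and their transposes generate the full matrix Lie algebra. This is clear for $N=0$, so let $N\ge1$.

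First take $\mathbf P=\mathbf I$, and let $\mathbf E_{pq}$, $0\le p,q\le N$, be the matrix units. We have $\mathbf E_{N0}=\mathbf S^N$, its transpose, and their bracket $\mathbf E_{00}-\mathbf E_{NN}$. For $0<p<N$,

$$[\mathbf E_{00}-\mathbf E_{NN},(\mathbf S^T)^p]=\mathbf E_{0p}+\mathbf E_{N-p,N},\qquad[\mathbf E_{0N},\mathbf S^{N-p}]=\mathbf E_{0p}-\mathbf E_{N-p,N}.$$

Hence we obtain all $\mathbf E_{0p}$ with $p\ge1$ and their transposes. These generate $\mathfrak{sl}(N+1)$.

For a general $\mathbf P$, consider the traceless $\mathbf X$ such that $\mathbf X\otimes\mathbf P$ lies in the generated algebra. They form an ideal of the simple algebra $\mathfrak{sl}(N+1)$. This ideal contains $\mathbf S$, so it is the whole algebra. Finally, $\mathbf I\otimes\mathbf P$ is itself a generator. ∎

### 3.2. Riemannian Metric and Natural Gradient

We give $GL(M)$ the usual right invariant metric, in which the tangent vector $\mathbf X\mathcal W$ has length $\|\mathbf X\|_F$. The cost function is

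$$\mathcal L(\mathcal W)=-\log|\det\mathcal W|+\sum_{i=1}^ME\Big[\frac{y_i^4}4+\frac{\alpha y_i^2}2\Big]. \tag{6}$$

Along $(\mathbf I+t\mathbf X)\mathcal W$, its first derivative at $t=0$ is $\operatorname{tr}\big(\mathbf X^T(E[\varphi(\mathbf y)\mathbf y^T]-\mathbf I)\big)$. Its second derivative is

$$\mathcal H(\mathbf X)=\operatorname{tr}\mathbf X^2+\sum_iE[\varphi'(y_i)(\mathbf X\mathbf y)_i^2]. \tag{7}$$

The natural gradient is therefore $(E[\varphi(\mathbf y)\mathbf y^T]-\mathbf I)\mathcal W$.

## 4. Learning Algorithm

The resulting rule is $\Delta\mathcal W=\eta(\mathbf I-\varphi(\mathbf y)\mathbf y^T)\mathcal W$, which takes $O(M^2)$ operations per step. Its averaged form is

$$\frac{d\mathcal W}{dt}=\big(\mathbf I-E[\varphi(\mathbf y)\mathbf y^T]\big)\mathcal W. \tag{8}$$

We call an equilibrium *second-order* if $\mathcal H(\mathbf X)\ge0$ for all $\mathbf X$. Every local minimum of $\mathcal L$ is of this kind. The next lemma follows a standard argument; compare [24].

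**Lemma 1.** *Every solution of (8) in $GL(M)$ exists for all $t\ge0$ and converges to an equilibrium in $GL(M)$. For Lebesgue almost every initial point, the limit is second-order.*

*Proof.* The covariance of $\bar{\mathbf x}$ is positive definite, and $E[y_i^4]\ge(E[y_i^2])^2$. Thus $\mathcal L\ge-\log|\det\mathcal W|+a\|\mathcal W\|_F^4$ for some $a>0$. The sublevel sets are therefore compact in $GL(M)$, and solutions exist for all $t\ge0$.

Łojasiewicz's theorem [22] states that a relatively compact gradient trajectory of an analytic function, in an analytic metric, converges. It applies to (8).

At an equilibrium that is not second-order, the linearization has a positive eigenvalue. By the center-stable manifold theorem [23, Theorem III.7], this equilibrium has a neighborhood in which all orbits of the time-one map that never leave lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover all these equilibria. An orbit converging to one of them eventually lies on one of the submanifolds. The time-one map is a local diffeomorphism, so the initial points of such orbits form a null set. ∎

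## 5. Stability of Learning Algorithm

Fix a second-order equilibrium and put

$$c=\frac{\min_jc_j}{(3+\alpha)^2}.$$

In this section the constants in $O(\cdot)$ depend only on $c$. The indices $i,j$ denote outputs, and $l,h$ denote samples.

### 5.1. Equilibrium Conditions

Define

$$r_i=3\|g_i\|^2+\alpha,\quad u_i=\sqrt{r_i}\,g_i,\quad w_i=\|u_i\|^2,\quad\theta_{il}=\frac{c_lg_{il}^2}{r_i},\quad v_{il}=(1-\theta_{il})u_{il},$$

and the quadratic forms on $\ell^2$

$$Q_i(\Delta)=\|\Delta\|^2+\frac{2\langle u_i,\Delta\rangle^2}{w_i}-3\sum_l\theta_{il}\Delta_l^2 .$$

**Lemma 2.** *We have*

$$\langle v_i,u_j\rangle=\delta_{ij},\qquad1\le w_i\le3,\qquad c\,\pi_{il}\le\theta_{il}\le\tfrac23\pi_{il}, \tag{9}$$

*and, for every matrix $\mathbf X$,*

$$\operatorname{tr}\mathbf X^2+\sum_iQ_i\Big(\sum_jX_{ij}u_j\Big)\ge0. \tag{10}$$

*Proof.* For $y'=\sum_lf_l\xi_l$, independence gives

$$E[\varphi(y_i)y']=r_i\langle g_i,f\rangle-\sum_lc_lg_{il}^3f_l,$$

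$$E[\varphi'(y_i)y'^2]=r_i\|f\|^2+6\langle g_i,f\rangle^2-3\sum_lc_lg_{il}^2f_l^2 .$$

The first formula gives $\delta_{ij}=E[\varphi(y_i)y_j]=\sqrt{r_i/r_j}\,\langle v_i,u_j\rangle$.

The upper bound on $\theta_{il}$ follows from $c_l\le2$. Together with $\langle v_i,u_i\rangle=1$, it gives $1\le w_i\le3$. Since $3\|g_i\|^4\le w_i$, we have $r_i\le3+\alpha$. Hence $\theta_{il}=c_l\pi_{il}w_i/r_i^2\ge c\pi_{il}$.

For (10), apply (7) to the matrix with entries $X_{ij}\sqrt{r_j/r_i}$, which is similar to $\mathbf X$. Then use the second formula and $6/r_i^2\le2/w_i$. ∎

We also write

$$P_{il}=u_{il}v_{il}\ge0,\qquad\tau_{il}=\frac{\theta_{il}}{1-\theta_{il}}\in[0,2],\qquad\rho_i=w_i-1.$$

These satisfy

$$\sum_lP_{il}=1,\qquad u_{il}^2=P_{il}(1+\tau_{il}),\qquad\rho_i=\sum_lP_{il}\tau_{il}=\sum_l\theta_{il}u_{il}^2,\qquad\|v_i\|\le1.$$

If $\langle v_i,\Delta\rangle=0$, then $\langle u_i,\Delta\rangle=\sum_l\theta_{il}u_{il}\Delta_l$. For such $\Delta$, the Cauchy–Schwarz inequality gives

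$$Q_i(\Delta)\le\|\Delta\|^2-\Big(3-\frac{2\rho_i}{w_i}\Big)\sum_l\theta_{il}\Delta_l^2,\qquad\text{where }3-\frac{2\rho_i}{w_i}\ge\frac53. \tag{11}$$

### 5.2. A Dichotomy for Each Sample

Let $S$ be a set of outputs. For $0\le\beta\le1$, we say that a sample $l$ is *$\beta$-available from $S$* if

$$\Big\|e_l-\sum_{j\in S}v_{jl}u_j\Big\|\le\beta. \tag{12}$$

Taking coordinate $l$ gives

$$\Big|\sum_{j\in S}P_{jl}-1\Big|\le\beta. \tag{13}$$

Put $\nu_l=\sum_{j\in S}P_{jl}\tau_{jl}$.

The test matrix in the next proof is a nonorthogonal version of Jin's rank-two direction [13]. Jin applies it at a largest entry of the matrix. Here the largest entries may belong to unavailable samples, so we need an inequality for every available entry.

**Lemma 3.** *Let $l$ be $\beta$-available from $S$, and let $i\in S$.*

*(a) If $\pi_{il}\ge3/5$, then $1-\pi_{il}=O(\sqrt\beta)$.*

*(b) If $\pi_{il}<3/5$, then $\frac{32}{15}\tau_{il}\le\rho_i+\nu_l+O(\beta)$.*

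*Proof.* Drop the subscripts from $\pi_{il},P_{il},\theta_{il},\tau_{il},w_i,\rho_i$. Set

$$R=\rho-P\tau\ge0,\qquad R'=\nu_l-P\tau\ge0,\qquad\chi=(1-P)(1-\theta).$$

In (10), take $X_{ij}=v_{jl}$ and $X_{ji}=-u_{jl}/w$ for $j\in S\setminus\{i\}$, and let all other entries vanish. Then

$$\operatorname{tr}\mathbf X^2=-\frac2w\sum_{j\in S\setminus\{i\}}P_{jl}.$$

For $j\ne i$, (11) gives $Q_j(u_i)\le w(1-\frac53\pi\theta_{jl})$. By (13), the trace and the rows $j\ne i$ together contribute at most

$$\frac1w\Big[-(1-P)+\Big(1-\frac53\pi\Big)R'\Big]+O(\beta).$$

By (12), the argument of $Q_i$ is within $\beta$ of $e_l-v_{il}u_i$. The bilinear form of $Q_i$ has norm at most $3$, and it satisfies $Q_i(u_i,\Delta)=3\langle v_i,\Delta\rangle$. So row $i$ contributes, up to $O(\beta)$,

$$1+2\pi-3\theta-3v_{il}^2=3\chi-2(1-\pi).$$

Multiply the total by $w$. Using $w(1-\pi)=1-P+R$ and $w(1-\theta)-1=(1-\theta)(\rho-\tau)$, we obtain

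$$3\chi(\tau-\rho)+2R\le\Big(1-\frac53\pi\Big)R'+O(\beta). \tag{14}$$

Since $\tau-\rho=(1-P)\tau-R$, this is equivalent to

$$3\chi(1-P)\tau\le(3\chi-2)R+\Big(1-\frac53\pi\Big)R'+O(\beta). \tag{15}$$

We also have

$$1-P=\sum_{h\ne l}(1-\theta_{ih})u_{ih}^2\ge\frac{1-\pi}3. \tag{16}$$

(a) Here $P\ge\frac35(1-\theta)$, so $\chi\le\max_tt(1-\frac35t)=\frac5{12}$. The coefficients of $R$ and $R'$ in (15) are therefore nonpositive. The left side equals $3(1-P)^2\theta$, and $\theta\ge3c/5$. Now (16) proves the claim.

(b) By (16), $1-P\ge2/15$ and $\chi\ge2/45$. We claim that

$$R+R'\ge3(1-P)\tau-O(\beta). \tag{17}$$

If $\rho\le\tau$, then $P=\pi(1+\rho)/(1+\tau)\le\pi$. Hence $1-\frac53\pi\le1-P-\theta\le\chi$. Also $3\chi-2\le\chi$. Dividing (15) by $\chi$ gives (17).

If $\rho>\tau$, then (14) gives $R'\ge2R-3(\rho-\tau)-O(\beta)$. Adding $R$ and using $R=\rho-\tau+(1-P)\tau$ gives (17) again.

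Finally, add $2P\tau$ to both sides of (17) and use $3-P\ge32/15$. ∎

### 5.3. The Number of Unrecovered Samples

The main step is a bound that does not depend on $M$. We use Rotfel'd's inequality [25, Theorem IV.2.14]. It states that if $f$ is concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, then the sum of $f$ over the singular values is a subadditive function of a matrix.

**Lemma 4.** *There is $\delta\in(0,1/3)$, depending only on $c$, with the following property. Let $S$ be a set of outputs and $J'$ a set of $m$ samples, with $|S|\le m+D$ and $D\ge1$. Suppose that every $l\in J'$ is $\beta$-available from $S$ with $\beta=\delta M^{-3}$, and that $\pi_{il}<3/5$ on $S\times J'$. Then $m=O(D^5)$.*

*Proof.* All output indices range over $S$. Summing (13) over $J'$ gives $m(1-\beta)\le|S|\le M$, so $m\le M$.

*Step 1: a trace bound.* By (13),

$$\sum_i\sum_{l\notin J'}P_{il}\le|S|-m(1-\beta)\le2D.$$

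Put $T=\sum_{l\in J'}\nu_l$. Then $T\le2M$ and $\sum_i\rho_i\le T+4D$. Multiply Lemma 3(b) by $P_{il}$ and sum over $S\times J'$ to get

$$\tfrac{32}{15}T\le(T+4D)+(1+\beta)T+O(M\beta).$$

Consequently,

$$\sum_i\rho_i+\sum_{l\in J'}\nu_l=O(D). \tag{18}$$

This does not yet bound $m$, because outputs that mix many samples contribute little to (18). The remaining steps replace the trace by a fractional power.

Let $\mathbf U$ have rows $u_i$, and let $\mathbf B$ have entries $\theta_{il}u_{il}$. By (9),

$$\boldsymbol\Lambda:=\mathbf U\mathbf U^T-\mathbf I=\mathbf B\mathbf U^T.$$

This matrix is symmetric, and its eigenvalues $\lambda_p$ exceed $-1$. For skew-symmetric $\mathbf X$, (10) and (11) give

$$\sum_i\Big(3-\frac{2\rho_i}{w_i}\Big)\sum_l\theta_{il}(\mathbf X\mathbf U)_{il}^2\le\operatorname{tr}(\mathbf X\boldsymbol\Lambda\mathbf X^T). \tag{19}$$

Taking $\mathbf X$ to generate a rotation of two eigenvectors shows that $\lambda_p+\lambda_q\ge0$ for $p\ne q$. So at most one eigenvalue is negative, and

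$$\operatorname{tr}|\boldsymbol\Lambda|\le\sum_i\rho_i+2=O(D). \tag{20}$$

*Step 2: bounding entries by the spectrum.* Set

$$\gamma=\frac45,\qquad\psi(t)=\Big(\frac t{1+t}\Big)^\gamma,\qquad\boldsymbol\Psi=\psi(|\boldsymbol\Lambda|),\qquad Z=\operatorname{tr}\boldsymbol\Psi.$$

Let $\mathbf e_i$ be the unit vectors of $\mathbb R^S$ and $\mathbf f_l$ the columns of $\mathbf U$. Put $a_i=\mathbf e_i^T\boldsymbol\Psi\mathbf e_i$ and $b_l=\mathbf f_l^T\boldsymbol\Psi\mathbf f_l$. By (20),

$$\sum_ia_i=Z,\qquad\sum_lb_l=\operatorname{tr}\big(\boldsymbol\Psi(\mathbf I+\boldsymbol\Lambda)\big)\le Z+O(D). \tag{21}$$

Call $i$ *light* if $\rho_i\le\delta$, and call $l\in J'$ *light* if $\nu_l\le\delta$. The other elements of $S$ and $J'$ are *heavy*. We claim that, for $\delta$ small enough,

$$(3\theta_{il})^\gamma\le1.01\,(a_i+b_l)\qquad\text{whenever }i\text{ and }l\text{ are light}. \tag{22}$$

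Assume $\theta_{il}>0$, and put $\theta'=(3-2\delta)\theta_{il}$. Work in an orthonormal eigenbasis of $\boldsymbol\Lambda$. Let $\omega_{pq}$ be the entries of $\mathbf e_i\mathbf f_l^T-\mathbf f_l\mathbf e_i^T$ in this basis, and let $t_{pq}=|\lambda_p|+|\lambda_q|$. Keeping one term on the left of (19) gives

$$\theta'\Big(\sum_{p<q}X_{pq}\omega_{pq}\Big)^2\le\sum_{p<q}t_{pq}X_{pq}^2 .$$

In particular, $t_{pq}>0$ whenever $\omega_{pq}\ne0$. The following sums run over these pairs $p<q$. Choosing $X_{pq}=\omega_{pq}/t_{pq}$ on them, and zero elsewhere, yields

$$\sum\frac{\omega_{pq}^2}{t_{pq}}\le\frac1{\theta'}.$$

Let $\Omega=\sum\omega_{pq}^2=\|\mathbf f_l\|^2-u_{il}^2$. By Hölder's inequality,

$$\Omega^{1+\gamma}\le\Big(\sum\omega_{pq}^2\frac{1+t_{pq}}{t_{pq}}\Big)^\gamma\sum\omega_{pq}^2\psi(t_{pq})\le\Big(\frac1{\theta'}+\Omega\Big)^\gamma\sum\omega_{pq}^2\psi(t_{pq}). \tag{23}$$

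The function $\psi$ is concave with $\psi(0)=0$, so it is subadditive. Therefore

$$\begin{aligned}\sum\omega_{pq}^2\psi(t_{pq})&\le\|\mathbf f_l\|^2a_i+b_l-2u_{il}\,\mathbf e_i^T\boldsymbol\Psi\mathbf f_l\\&\le(\|\mathbf f_l\|^2+|u_{il}|)a_i+(1+|u_{il}|)b_l .\end{aligned} \tag{24}$$

For a light pair, (9) and (13) give

$$1-\delta\le\|\mathbf f_l\|^2\le1+2\delta,\qquad\frac c3u_{il}^4\le\theta_{il}u_{il}^2\le\delta,\qquad\theta_{il}\le u_{il}^2 .$$

As $\delta\to0$, the quantities $u_{il}$ and $\theta'$ tend to $0$, while $\|\mathbf f_l\|$ and $\Omega$ tend to $1$. The rates depend only on $c$. Thus (23) and (24) imply (22) for small $\delta$.

Fix such a $\delta\le0.01$. By (18), there are $O(D)$ heavy rows and heavy columns.

*Step 3: bounding the spectrum by the entries.* For a matrix with singular values $s_p$, let $F$ denote $\sum_p\min(s_p,1)^\gamma$. By Rotfel'd's inequality, $F$ is subadditive. It is also at most the rank.

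The matrix $\mathbf Y=(\mathbf I+\boldsymbol\Lambda)^{-1/2}\mathbf U$ has orthonormal rows. The singular values of $\mathbf B\mathbf Y^T=\boldsymbol\Lambda(\mathbf I+\boldsymbol\Lambda)^{-1/2}$ are $|\lambda_p|/\sqrt{1+\lambda_p}\ge|\lambda_p|/(1+|\lambda_p|)$. Hence

$$Z\le F(\mathbf B\mathbf Y^T). \tag{25}$$

Split $\mathbf B=\mathbf B_1+\mathbf B_2+\mathbf B_3$. Here $\mathbf B_1$ holds the columns outside $J'$, $\mathbf B_2$ holds the remaining entries in a heavy row or column, and $\mathbf B_3$ holds the light pairs.

For $\mathbf B_1$, let $f\in\ell^2$ be supported on $J'$. The operator $\mathbf Y^T\mathbf Y$ is the orthogonal projection onto the span of the $u_i$. So (12) gives $\|f-\mathbf Y^T\mathbf Yf\|\le\sqrt M\beta\|f\|$, and in particular $\|\mathbf Yf\|\ge\|f\|/2$. Since $\mathbf B_1f=0$ and $\|\mathbf B_1\|_F^2\le4M/3$, we get

$$\|\mathbf B_1\mathbf Y^T(\mathbf Yf)\|\le3M\beta\|\mathbf Yf\|\le M^{-2}\|\mathbf Yf\|.$$

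The vectors $\mathbf Yf$ form a subspace of dimension $m$. Thus at most $D$ singular values of $\mathbf B_1\mathbf Y^T$ exceed $M^{-2}$, and $F(\mathbf B_1\mathbf Y^T)\le D+1$.

The matrix $\mathbf B_2$ has rank $O(D)$, so $F(\mathbf B_2\mathbf Y^T)=O(D)$.

For $\mathbf B_3$, (22) and the convexity of $t^{5/4}$ give $\theta_{il}\le\tilde a_i+\tilde b_l$, where

$$\tilde a_i=\frac{2^{1/4}}3(1.01a_i)^{5/4},\qquad\tilde b_l=\frac{2^{1/4}}3(1.01b_l)^{5/4}.$$

We may therefore write $(\mathbf B_3)_{il}=(\tilde a_i+\tilde b_l)\tilde u_{il}$, where $|\tilde u_{il}|\le|u_{il}|$ and $\tilde u_{il}=0$ off the light pairs. This expresses $\mathbf B_3$ as a sum of single rows of norm at most $\tilde a_i\sqrt{1+2\delta}$ and single columns of norm at most $\tilde b_l\sqrt{1+2\delta}$. Each summand has rank at most one. Since

$$2^{1/5}\,3^{-4/5}\cdot1.01\cdot(1.02)^{2/5}<0.49,$$

subadditivity and (21) give

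$$F(\mathbf B_3\mathbf Y^T)\le0.49\Big(\sum_ia_i+\sum_lb_l\Big)\le0.98\,Z+O(D).$$

Inserting the three estimates into (25) gives $Z\le0.98Z+O(D)$. Hence

$$Z=O(D). \tag{26}$$

*Step 4: counting.* By (9), $P_{il}\le u_{il}^2\le3\theta_{il}/c$. Multiply (22) by $P_{il}$ and sum over the light pairs. With (13), (21) and (26), this gives

$$\sum_{\rm light}P_{il}^{1+\gamma}=O(D).$$

On the other hand, each light column has mass at least $1-\beta$, and each heavy row has mass one. Therefore $\sum_{\rm light}P_{il}\ge m-O(D)$.

Either $m=O(D)$ and we are done, or $m\ge D$ and this sum is at least $m/2$. In the second case there are at most $2m^2$ light pairs, and Hölder's inequality gives

$$(m/2)^{1+\gamma}\le(2m^2)^\gamma\,O(D).$$

Thus $m^{1/5}=O(D)$. ∎

### 5.4. Global Stability

The lemmas combine to give the main result.

**Theorem 2.** *Assume (A1)–(A3). There are positive constants $C$ and $\varepsilon_0$, depending only on $\alpha$ and $\min_jc_j$, with the following property. Let $D\ge1$, and let $J$ be a finite set of samples such that*

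$$|J|\ge M-D,\qquad\varepsilon_l\le\varepsilon_0M^{-17}\quad(l\in J). \tag{27}$$

*(i) At every second-order equilibrium, and in particular at every local minimum of (6), all but at most $CD^5$ samples $l\in J$ are recovered by distinct outputs $i(l)$, with*

$$1-\pi_{i(l),l}\le C\sqrt{M\varepsilon_l}. \tag{28}$$

*(ii) Every solution of (8) converges. For almost every initial matrix in $GL(M)$, the limit has the property in (i).*

*Proof.* Let $f$ be the orthogonal projection of $e_l$ onto $\mathcal R$. By (9), $f=\sum_j\langle v_j,f\rangle u_j$. Moreover $|\langle v_j,f\rangle-v_{jl}|\le\varepsilon_l$ and $\|u_j\|\le\sqrt3$. So each $l\in J$ is $3M\varepsilon_l$-available from the set of all outputs.

Match an output $i$ with a sample $l\in J$ if $\pi_{il}\ge3/5$. An output is matched at most once, and Lemma 3(a) gives (28) for every matched pair. For such a pair,

$$\sum_{h\ne l}u_{ih}^2\le3(1-\pi_{il})=O(\varepsilon_0^{1/2}M^{-8}). \tag{29}$$

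For small $\varepsilon_0$ this gives $P_{il}\ge3/4$. By (13), a sample is then also matched at most once.

Let $S$ be the set of unmatched outputs, and let $J'$ be the set of unmatched samples of $J$. Then $|S|\le|J'|+D$. If $l\in J'$ and $j\notin S$, then (29) gives $|v_{jl}|=O(\varepsilon_0^{1/4}M^{-4})$. Deleting these terms from (12) shows that $l$ is $O(\varepsilon_0^{1/4}M^{-3})$-available from $S$.

For $\varepsilon_0$ small enough, Lemma 4 applies and gives $|J'|=O(D^5)$. This proves (i). Part (ii) follows from Lemma 1. ∎

*Remark 1 (the kurtosis condition).* Suppose that $c_j<0$ and that two outputs at an equilibrium are exact copies of different samples of source $j$. By (3) and (7), the generator of a rotation of these outputs has $\mathcal H(\mathbf X)=2c_j\sigma^4<0$. Thus the theorem cannot extend, with this activation function, to a source of positive kurtosis.

*Remark 2 (finite records).* Fix $N$, and replace the expectations in (6)–(8) by averages $\hat E$ over a record. By ergodicity, the moments of $\bar{\mathbf x}$ up to order four converge almost surely as the record grows. So Lemma 1 applies to all sufficiently long records.

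At an empirical equilibrium, $\hat E[y_i^4]\le1$ bounds $\mathcal W$, and $\mathcal W^{-1}=\hat E[\bar{\mathbf x}\varphi(\mathbf y)^T]$ bounds its inverse. The empirical second-order equilibria therefore stay in a compact subset of $GL(M)$, and all their limit points are second-order equilibria of (8). Hence Theorem 2 holds almost surely for the empirical flow, with an additional $o(1)$ in (28).

## 6. Examples

**Example 1 (channels with an FIR inverse).** Suppose that $\mathbf A(z)=\sum_{q=q_0}^{q_0+d}\mathbf A_qz^{-q}$, with $d\ge1$. The zeros of $\det\mathbf A$ may lie on both sides of the unit circle. The identity

$$\mathbf s(k-p)=\sum_q\mathbf A_q\mathbf x(k-p-q) \tag{30}$$

shows that $\varepsilon_{(j,p)}=0$ whenever $0\le p+q_0\le N-d$. A similar division of a window into source samples and boundary terms is used for noncausal autoregressions in [21].

Each source has $N+1-d$ such samples, so (27) holds with $D=nd$. Theorem 2 gives the following.

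**Corollary 1.** *Assume (A1)–(A3), let $\mathbf A(z)$ be as above, and let $N\ge d+C(nd)^5$. At every local minimum of (6), and at the limit of (8) from almost every initial point, all but at most $nd+C(nd)^5$ outputs are exact scaled and delayed sources. Every source occurs among them.*

The required order does not depend on the coefficients of the channel, however close its zeros are to the unit circle.

**Example 2 (ARMA channels).** Suppose that $\|\mathbf A_q\|=O(\varrho^{|q|})$ for some $\varrho<1$. This holds for every stable ARMA channel without zeros on the unit circle, whether or not it is minimum phase. In this example the constants may depend on $n$ and on the channel.

Truncating (30) gives

$$\varepsilon_{(j,p)}=O\big(\varrho^{\min(p,N-p)}\big),\qquad0\le p\le N.$$

Thus (27) holds for the samples with $d\le p\le N-d$, for a suitable $d=O(\log N)$ and $D=2nd$. Apply (28) first to all these samples, and then to those with $N/4\le p\le3N/4$.

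**Corollary 2.** *Assume (A1)–(A3) and the decay above, and let $N$ be large. At every local minimum of (6), and at the limit of (8) from almost every initial point, all but $O(\log^5N)$ outputs recover a delayed source with interference $O(N^{-8})$. Each source is recovered by at least $N/2-O(\log^5N)$ outputs with interference $O(\sqrt N\varrho^{N/8})$.*

The $n$ final outputs can be selected blindly. Normalize all outputs to unit power. Define the distance between two signals as their least root mean square difference over all delays and signs. This is a pseudometric, and different sources are at distance $\sqrt2$.

Score each output by the smallest radius of a ball around it that contains at least $N/3$ outputs. Select an output of least score, discard all outputs within distance $1$ of it, and repeat until $n$ outputs are selected.

By Corollary 2, every source has outputs of exponentially small score. Conversely, the ball that defines such a score contains $N/3-O(\log^5N)$ recovered outputs. These belong to one source and have distinct delays in $[0,N]$, so one of the delays lies in $[N/8,7N/8]$. By (28), the center of the ball is exponentially close to that source.

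For large $N$, the procedure therefore returns each source once, with exponentially small error. In Example 1 the same argument, with radius zero, gives exact recovery.

**Example 3 (failure of the causal rule).** Let $n=1$, $N\ge1$ and $\zeta=z^{-1}$. Take the stable noncausal channel

$$H=\frac1{\zeta-a}=\sum_{q\ge1}a^{q-1}\zeta^{-q},\qquad0<|a|<1.$$

The only separating filters in $\mathcal M(N)$ are $W=\lambda(\zeta-a)$. Such a filter is an equilibrium of (1) when $E[\varphi(y)y]=1$, and it satisfies (2).

Let $V(\zeta)$ be a perturbation of degree at most $N$, and expand $V/W=\sum_qY_q\zeta^q$ on the unit circle. Polynomial division gives $Y_N=0$ and $Y_{-N}=a^{N-1}V(a)/\lambda$. The variation of $K_N$ is

$$\kappa\sigma^2Y_N+Y_{-N}=\frac{a^{N-1}V(a)}\lambda.$$

For $q<N$, the polynomial $\zeta^q*W$ vanishes at $\zeta=a$, whereas $\zeta^N*W=-\lambda a\zeta^N$. Evaluating the linearization of (1) at $\zeta=a$ therefore gives

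$$\frac d{dt}V(a)=a^{2N}V(a).$$

So every separating equilibrium of the causal rule is unstable, for every $N$. For the same channel, Corollary 1 gives exact recovery by (8) from almost every initial point once $N\ge1+C$.

## 7. Conclusion

We have shown that, for sources of negative kurtosis and a cubic activation function, averaged natural gradient learning on the enlarged FIR group deconvolves channels of arbitrary phase from almost every initial point. For sufficiently long filters, recovery is exact when the channel has an FIR inverse. It is exponentially accurate for stable ARMA channels without zeros on the unit circle.

The price is a model with $n^2(N+1)^2$ parameters instead of $n^2(N+1)$. The constants are large, and we do not claim that the exponent $5$ is optimal. The analysis gives no convergence rate, and it does not cover additive noise or the stochastic recursion with a fixed learning rate.
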